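\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\osc}{osc}

\title[Phantom Jams in a Mean-field Game]{Phantom Jams in a Mean-field Game of Traffic Flow:\\ Instability, Persistence and Travelling Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{traffic flow, mean-field games, instability, travelling waves, Wiener--Hopf operators}

\begin{document}

\begin{abstract}
Mean-field games have been proposed as a way to make vehicles dissipate congestion. We study the robust, discounted ring-road game of Tirumalai and Baras with a $C^1$ convolution kernel, and show that its exact equilibria can do the opposite. We attach a nonnegative integer to the uniform flow. If it is positive, a generic small perturbation of the uniform flow grows to a fixed size in every equilibrium. Moreover, from any initial distribution, no equilibrium converges to uniform flow once the speed reward is perturbed generically, however small and rapidly decaying the perturbation. Outside a discrete set of congestion sensitivities there is then also a travelling-wave equilibrium. When the disturbance is weak, the criterion is sharp outside that set. In that case it is met, at every discount rate and all large sensitivities, by every nonconstant even kernel and by the sine kernel. Look-ahead kernels meet it in suitable parameter ranges.
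\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Traffic on a ring road can jam without any bottleneck \cite{Sugiyama}. Models with a prescribed driving law explain these phantom jams as an instability of uniform flow \cite{Bando}.

Mean-field games \cite{LL} replace the driving law by optimization with perfect foresight, and the evidence has suggested that this removes the instability. Huang, Di, Du and Chen \cite{HDDC} gave a computer-assisted proof that a velocity-controlled game is linearly stable at every density. Tirumalai and Baras \cite{TB1,TB2} introduced games with inertia, noise, a disturbance and a speed limit, in order to dissipate congestion. In \cite{TB2} they proposed an approximate dynamic programming (ADP) scheme for the discounted game and observed dissipation numerically. They left stability open. Before asking whether an approximation of the game removes congestion, one should know whether the game does.

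\textbf{Objective:} Determine whether the exact equilibria of the game in \cite{TB2} dissipate congestion.

\textbf{Summary of problem.} A vehicle pays for acceleration, is rewarded for speed, and pays its speed times the congestion it perceives. We take that congestion to be a convolution of the density with a $C^1$ kernel $\phi$, multiplied by a sensitivity $\kappa$. The mean of the kernel is absorbed into the speed reward, so the uniform flow does not depend on $\kappa$. We define an integer $\cN\ge0$, the \emph{jam index}. Theorem \ref{main} shows that $\cN\geq1$ has three consequences.
\begin{itemize}
\item \emph{Jams form.} A generic small perturbation of the uniform flow grows to a fixed size in every equilibrium.
\item \emph{Jams persist.} Fix any initial distribution, and add a generic decaying perturbation to the speed reward. Then no equilibrium converges to uniform flow.
\item \emph{Jams travel.} For $\kappa$ outside a discrete set, there is a nonuniform travelling-wave equilibrium.
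\end{itemize}
Suppose now that the disturbance is weak, in the sense of condition \eqref{W} below. If $\cN=0$ and $\kappa$ is outside the same discrete set, small perturbations can be dissipated. This covers all small $\kappa$. On the other hand, at every discount rate $\alpha>0$ and all large $\kappa$, we have $\cN\ge1$ for every nonconstant even kernel and for the sine kernel used in \cite{TB2}. Look-ahead kernels have $\cN\ge1$ in suitable parameter ranges (Theorem \ref{kernels}). For even positive definite kernels, $\kappa\ge1$ and small $\alpha\kappa^2$, all travelling jams move against the traffic (Theorem \ref{upstream}).

\textbf{Method of proof.} Equilibria solve a forward-backward system and are not known to be unique. A growing linear mode therefore proves nothing by itself, since an equilibrium may avoid it. Instead we show that the linearized equilibrium condition is a Fredholm operator of index $-2\cN$. A dimension count then gives formation and persistence. A Poincar\'e--Hopf count, using the rotations of the ring, gives the travelling waves. The sign of the index comes from the form of the cost: because congestion multiplies speed, the response of the traffic flux is real at growth rate $\alpha/2$.

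\textbf{Novelty and Contributions.} Convergence to a stationary state is known for various games with mildly non-monotone or small interactions \cite{CP,CCDE}. Oscillating equilibria have been found by local bifurcation in velocity-controlled games which reward aggregation \cite{YMMS,Cirant}. The closest work is that of Grover and Huo \cite{GH}. For an undiscounted kinetic flocking game, they analyze linear stability and find travelling waves numerically. To our knowledge, the present results are the first proofs of nonlinear instability, generic non-convergence and travelling jams in a mean-field game of traffic. They are not confined to a neighborhood of a bifurcation, and the three consequences of $\cN\ge1$ need no convexity of the Hamiltonian.

Several ideas come from elsewhere. Onatski \cite{Onatski} used winding numbers to decide solvability of linear rational expectations models. Cycles caused by discounting are familiar in growth theory \cite{BN}. Our dimension count is a Lipschitz form of Smale's argument \cite{Smale}, and the topological step is an instance of equivariant degree theory \cite{IV}.

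\textbf{Summary.} The paper proceeds as follows:
\begin{enumerate}
\item Section 2 formulates the game and estimates best responses;
\item Section 3 linearizes at the uniform flow and defines $\cN$;
\item Section 4 proves the criterion;
\item Section 5 verifies it for classes of kernels and finds the direction of the waves.
\end{enumerate}

\textbf{Notation.} We choose units so that the road is $\T=\R/2\pi\mathbb Z$. The speed limit is $s$, and $Y=\T\times[0,s]$. The symbol $\|\cdot\|$ is the supremum norm of a function or the total variation norm of a measure, and $\langle\mu,f\rangle=\int f\,d\mu$. Fourier coefficients are $f_k=\frac1{2\pi}\int f e^{-ikx}dx$. A star denotes complex conjugation. The position marginal of $m_t$ is $r_t$, and $\bar r=dx/2\pi$.

\section{Problem Formulation}

\subsection{Finite-size Game}
As in \cite{TB2}, each vehicle obeys
\begin{equation}\label{sde}
dx_t=v_t\,dt,\qquad dv_t=(u+w)\,dt+\sqrt{2\epsilon}\,dW_t+dl_t,
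\end{equation}
where $l$ reflects the speed at $0$ and $s$. The control $u\in[-u_{max},u_{max}]$ and the disturbance $w\in[-w_{max},w_{max}]$ are Borel functions of time and of the vehicle's own state. Solutions are weak solutions, obtained by Girsanov's theorem. The control minimizes, and the disturbance maximizes,
\begin{equation}\label{cost}
J(u,w)=\mathbb E\int_0^\infty e^{-\alpha t}\Big(\frac{u^2}{2}-\frac{w^2}{2\gamma^2}+\big(F(t,x_t)-\beta^{-1}\big)v_t\Big)dt .
\end{equation}
We call $F$ the \emph{field}. For $\phi\in C^1(\T;\R)$, $\kappa>0$ and a measure $\mu$ on $Y$, put
\[
\cC\mu(x)=\kappa\int_Y\big(\phi(x-x')-\phi_0\big)\,\mu(dx',dv').
\]
In the finite game $F=\cC\mu_t+g$, where $\mu_t$ is the empirical measure of the other vehicles. The bounded continuous function $g(t,x)$ is an exogenous change in the speed reward; in \cite{TB2} it is zero.

The positive constants $\epsilon,s,u_{max},w_{max},\gamma,\beta$ are fixed throughout. In Sections 2 and 3, constants $C$ depend only on them.

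Let the vehicles have independent noises and i.i.d.\ initial states, and let all other vehicles use one feedback pair. The cost is linear in $\mu_t$, so it is unchanged when $\mu_t$ is replaced by their common law. For any number $N\ge2$ of vehicles, the symmetric equilibria in these strategies are therefore exactly the equilibria defined next.

\subsection{Mean-field Game}
\begin{definition}
An \emph{equilibrium} from $m_0\in\mathcal P(Y)$ is a flow $(m_t)_{t\ge0}$ such that $m_t$ is the law of \eqref{sde} under a saddle point of \eqref{cost} with $F=\cC m+g$.
\end{definition}
This is the game posed in \cite{TB2}, in feedback strategies. We keep the time dependence of $m_t$ and do not pass to the time-averaged system used there for ADP.

The Hamiltonian is
\[
h(p)=\min_{|u|\le u_{max}}\Big(\frac{u^2}2+pu\Big)+\max_{|w|\le w_{max}}\Big(pw-\frac{w^2}{2\gamma^2}\Big),
\]
with unique optimizers $\hat u(p),\hat w(p)$. We have $h(0)=0$. The function $h'=\hat u+\hat w$ is bounded by $B=u_{max}+w_{max}$. It is continuous and piecewise affine, with kinks at $\pm u_{max}$ and $\pm w_{max}/\gamma^2$. We call the disturbance \emph{weak} if
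\begin{equation}\label{W}\tag{W}
\gamma<1,\qquad w_{max}\le\gamma^2u_{max}.
\end{equation}
Then $h$ is concave. We assume \eqref{W} only where stated.

For a Borel drift $|b(t,x,v)|\le B$, let $P^b_{t,t'}$ be the transition operators of \eqref{sde} with $u+w=b$.

\begin{lemma}\label{kinetic}
There are $C,\theta>0$ such that, with $\Gamma(\tau)=C\tau^{-7/8}e^{-\theta\tau}$, for all such drifts $b,b'$ and all bounded Borel $f$,
\begin{gather}
\osc P^b_{t,t+\tau}f\le Ce^{-\theta\tau}\|f\|,\qquad
\|\partial_vP^b_{t,t+\tau}f\|\le\Gamma(\tau)\|f\|,\label{mix}\\
P^b_{t,t'}f-P^{b'}_{t,t'}f=\int_t^{t'}P^b_{t,\tau}\big[(b-b')(\tau)\,\partial_vP^{b'}_{\tau,t'}f\big]d\tau.\label{duh}
\end{gather}
For $\tau>0$, the function $P^b_{t,t+\tau}f$ and its $v$-derivative are continuous.
\end{lemma}

\begin{proof}
First let $b=0$, and write $P_\tau$ for the semigroup. On the $k$-th Fourier mode it acts as $e^{-\tau H_k}$, where $H_k=-\epsilon\partial_v^2-ikv$ with Neumann conditions. Let $k\neq0$, $c\in\R$, $\|f\|_2=1$ and $M=\|(H_k+ikc)f\|_2$. Put $\delta=s|k|^{-1/3}/6$, and let $\chi$ be $(v-c)/\delta$ truncated to $[-1,1]$. Test $(H_k+ikc)f$ against $f$ and take real parts, then against $\chi f$ and take imaginary parts. This gives
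\[
\epsilon\|f'\|_2^2\le M,\qquad |k|\delta\int_{|v-c|>\delta}|f|^2\le M+\delta^{-1}\sqrt{\epsilon M}.
\]
One of the translates of $[c-\delta,c+\delta]\cap[0,s]$ by $\pm2\delta$ lies in $[0,s]$. Hence $1\le C\int_{|v-c|>\delta}|f|^2+C\delta^2\|f'\|_2^2$. Together these inequalities give $M\ge|k|^{2/3}/C$.

Wei's theorem \cite{Wei} states that an m-accretive operator $H$ satisfies $\|e^{-\tau H}\|\le e^{\pi/2-\tau M_0}$, where $M_0$ is the infimum of $\|(H-i\omega)f\|$ over real $\omega$ and unit vectors $f$ in its domain. Since also $|e^{-\tau H_k}f|\le e^{-\tau H_0}|f|$, we obtain
\begin{equation}\label{mode}
\|e^{-\tau H_k}f\|\le C(1+\tau^{-1/4})e^{-|k|^{2/3}\tau/C}\|f\|.
\end{equation}
Derivatives cost only powers of $|k|$. So $P_\tau f$ is a classical solution for $\tau>0$. As $\tau\to\infty$ it tends to the mean of $f$, uniformly for $\|f\|\le1$.

Let $\tau\le1$. Split $f$ into its de la Vall\'ee Poussin mean in $x$ of order $\lceil\tau^{-7/4}\rceil$ and a remainder. Bernstein's inequality for the first part and \eqref{mode} for the second give $\|\partial_xP_\tau f\|\le C\tau^{-7/4}\|f\|$. Now treat $v\partial_xP_\tau f$ as a source in the Neumann heat equation on $[\tau-\delta,\tau]$, with $\delta=\tau^{7/4}/2$. Then
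\[
\|\partial_vP_\tau f\|\le C(\delta^{-1/2}+\delta^{1/2}\tau^{-7/4})\|f\|\le C\tau^{-7/8}\|f\|.
\]

For general $b$, It\^o's formula gives \eqref{duh} with $b'=0$. Iterating it produces a Volterra series for $P^bf$. The series converges with its $v$-derivative, because $\tau^{-7/8}$ is integrable. This proves continuity and the gradient bound for $\tau\le1$. Rearranging the series gives \eqref{duh} in general.

Choose $T$ so that $P_T1_A\ge1/4$ whenever $A$ has at least half the volume of $Y$. Girsanov's theorem and Cauchy--Schwarz give $P^b_{t,t+T}1_A\ge\delta_1>0$, uniformly in $b$. For $0\le f\le1$, apply this to $\{f\ge1/2\}$ or to its complement. We find that $P^b_{t,t+T}$ contracts oscillations by the factor $1-\delta_1/2$. This proves the first bound in \eqref{mix}. The second follows for $\tau\ge1$ by composition, after decreasing $\theta$.
\end{proof}

Put $R^bf(t)=\int_0^\infty e^{-\alpha\tau}P^b_{t,t+\tau}f(t+\tau)\,d\tau$. By \eqref{duh},
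\begin{equation}\label{change}
V=R^bf\quad\Longrightarrow\quad V=R^{b'}\big[f+(b-b')\partial_vV\big].
\end{equation}
We understand the Hamilton--Jacobi--Bellman--Isaacs equation in the mild form
\begin{equation}\label{hji}
V=R^0\big[h(\partial_vV)+(F-\beta^{-1})v\big],\qquad V\text{ and }\partial_vV\text{ bounded}.
\end{equation}

\begin{proposition}\label{dp}
For a bounded continuous field $F$, equation \eqref{hji} has a unique solution. Let $p=\partial_vV$. Then $(\hat u(p),\hat w(p))$ is a saddle point. All saddle points give the same flow $m$, which we call the \emph{response} to $F$ from $m_0$. Two responses satisfy
\begin{align}
\|(p^1-p^2)(t)\|&\le C\int_0^\infty e^{-\alpha\tau}\Gamma(\tau)\|(F^1-F^2)(t+\tau)\|\,d\tau,\label{E1}\\
\|m^1_t-m^2_t\|&\le Ce^{-\theta(t-t_0)}\|m^1_{t_0}-m^2_{t_0}\|+C\int_{t_0}^t\Gamma(t-\tau)\|(p^1-p^2)(\tau)\|\,d\tau.\label{E2}
\end{align}
An equilibrium exists for every $m_0$ and $g$.
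\end{proposition}

\begin{proof}
Write $h(p^1)-h(p^2)=b^{12}(p^1-p^2)$, where $b^{12}$ is the average of $h'$ between $p^1$ and $p^2$. By \eqref{change},
\begin{equation}\label{diff}
V^1-V^2=R^{b^{12}}\big[(F^1-F^2)v\big].
\end{equation}
This gives uniqueness and \eqref{E1}. If the source $(F-\beta^{-1})v$ is cut off after time $T$, backward Picard iteration solves \eqref{hji}. The same difference formula lets $T\to\infty$. Estimate \eqref{E2} follows from Lemma \ref{kinetic}.

Again by \eqref{change}, $J(u,w)-\langle m_0,V(0)\rangle=\langle m_0,R^{u+w}[e_u-e_w](0)\rangle$. Here $e_u,e_w\ge0$ are the gaps in the two optimizations defining $h(p)$. So $(\hat u,\hat w)$ is a saddle point. Any other saddle point satisfies $J(u,\hat w)=J(\hat u,\hat w)=J(\hat u,w)$. All path laws are locally equivalent, so $u=\hat u$ and $w=\hat w$ almost everywhere along paths.

Since $dx_t=v_t\,dt$,
\begin{equation}\label{cont}
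\partial_t\,\cC m_t(x)=-\kappa\int_Y v'\phi'(x-x')\,m_t(dx',dv').
\end{equation}
The functions $\cC m$ are therefore uniformly bounded and uniformly Lipschitz in $(t,x)$. By \eqref{E1} and \eqref{E2}, they depend continuously on $F$ under bounded, locally uniform convergence. The Schauder--Tychonoff theorem gives an equilibrium.
\end{proof}

The last argument also gives \emph{compactness}. If the data $(m_0,g)$ converge in norm, any corresponding equilibria have a subsequence converging at each time, in norm, to an equilibrium. By \eqref{E2}, a bounded continuous field on $\R\times\T$ has a unique response defined for all $t\in\R$. We call it the \emph{entire response}.

\section{Linearized Dynamic Programming}

For $F=0$, uniqueness shows that the value function $\bar V$ depends only on $v$. It solves
\[
\alpha\bar V-\epsilon\bar V''=h(\bar V')-v/\beta,\qquad \bar V'(0)=\bar V'(s)=0.
\]
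Put $\bar p=\bar V'$ and $\bar b=h'(\bar p)$. Let $\bar\rho$ be the probability density proportional to $\exp(\epsilon^{-1}\int_0^v\bar b)$. The \emph{uniform flow} $\bar m=\bar r\otimes\bar\rho\,dv$ is a stationary equilibrium for $g=0$. We write $\bar P_\tau$ and $\bar R$ for the operators with drift $\bar b$.

The function $\bar p$ meets each kink of $h'$ only finitely often. Indeed, $\epsilon\bar p''+h'(\bar p)\bar p'=\alpha\bar p+\beta^{-1}$. At an accumulation point we would have $\bar p'=\bar p''=0$. Uniqueness for this ODE would then make $\bar p$ a nonzero constant, contradicting $\bar p(0)=0$. So we may define
\[
a(v)=-h''(\bar p(v)),\qquad \sigma=\int_0^sa\bar\rho\,dv.
\]
Since $\bar V=-\beta^{-1}R^bv$ with $b=h(\bar p)/\bar p$, we have $\|\alpha\bar V\|\le C$ and $\|\bar p\|\le C\min(1,\alpha^{-1/8})$. Hence $\|\bar p'\|\le C$. Two facts follow.
\begin{itemize}
\item Under \eqref{W}, $a\ge0$, and $a=1-\gamma^2$ on an interval $[0,v_0]$ independent of $\alpha$. Thus $\sigma\ge1/C$.
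\item For any $\gamma$ and all large $\alpha$, $a\equiv\sigma=1-\gamma^2$.
\end{itemize}

The \emph{linear response} to a field $F$, from a measure $\mu_0$ of mass zero, is defined by
\begin{equation}\label{lin}
q=\partial_v\bar R[Fv],\qquad
\langle\mu_t,f\rangle=\langle\mu_0,\bar P_tf\rangle-\int_0^t\big\langle\bar m,\,a\,q(\tau)\,\partial_v\bar P_{t-\tau}f\big\rangle d\tau .
\end{equation}
It satisfies \eqref{cont} too, because $\bar P_tf=f+\int_0^t\bar P_\tau(vf')\,d\tau$ for $f\in C^1(\T)$. We split it as
\[
\cC\mu=\cK F+\cO\mu_0.
\]
The \emph{entire} linear response is obtained by dropping $\mu_0$ and integrating from $-\infty$.

For $k\ne0$, let $A_k=\epsilon\partial_v^2+\bar b\partial_v+ikv$ with Neumann conditions, and put
\[
\xi_k(\tau)=\partial_ve^{\tau A_k}v,\qquad \psi_k(\tau)=\partial_ve^{\tau A_k}1=ik\int_0^\tau\xi_k .
\]
Both are bounded by $C\Gamma(\tau)$, uniformly in $k$. We have $(\cK F)_0=0$ and
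\begin{equation}\label{modes}
\begin{split}
q_k(t)&=\int_0^\infty e^{-\alpha\tau}\xi_k(\tau)F_k(t+\tau)\,d\tau,\\
(\cK F)_k(t)&=-\kappa\phi_k\int_0^t\!\int_0^s a\,q_k(\tau)\,\psi_{-k}(t-\tau)\,\bar\rho\,dv\,d\tau .
\end{split}
\end{equation}
For the entire linear response, \eqref{modes} becomes a convolution $K_k*F_k$ on $\R$, with
\begin{equation}\label{Kbound}
\int_\R e^{-\nu t}|K_k(t)|\,dt\le C\kappa|\phi_k|\qquad(-\theta/2\le\nu\le\alpha+\theta/2).
\end{equation}
The Laplace transform of $\xi_k$ is $\Xi_k(y)=\partial_v(y-A_k)^{-1}v$. Taking $F_k=e^{zt}$, we obtain the \emph{dispersion function}
\begin{equation}\label{D}
D_k(z):=1-\int_\R e^{-zt}K_k(t)\,dt=1-\frac{\lambda_kS_k(z)}{z},
\end{equation}
where
\[
\lambda_k=ik\kappa\phi_k,\qquad S_k(z)=\int_0^sa\,\Xi_k(\alpha-z)\,\Xi_{-k}(z)\,\bar\rho\,dv .
\]
Since $\Xi_{-k}(z)=\Xi_k(z^*)^*$,
\begin{equation}\label{real}
S_k(z)=\int_0^sa\,|\Xi_k(z^*)|^2\bar\rho\,dv\in\R\qquad\text{when }\Re z=\alpha/2 .
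\end{equation}

By \eqref{Kbound}, $D_k$ is holomorphic near the strip $0\le\Re z\le\alpha/2$. It tends to $1$ there as $|z|\to\infty$, and uniformly as $k\to\infty$. So the $D_k$ have finitely many zeros in the strip altogether. If $D_k$ has no zero on $\Re z=\nu$, let $N_k(\nu)$ be the number of clockwise turns of $D_k(\nu+i\omega)$ about $0$ as $\omega$ increases through $\R$.

\begin{definition}
Let $N_k$ be the value of $N_k(\nu)$ for all small $\nu>0$. The \emph{jam index} is $\cN=\sum_{k\ge1}N_k$. The sensitivity $\kappa$ is \emph{critical} if some $D_k$, $k\ge1$, has a zero on the imaginary axis.
\end{definition}

By \eqref{Kbound}, if $\kappa\|\phi\|$ is small then $\kappa$ is not critical and $\cN=0$.

\section{Theoretical Results}

In this section constants may also depend on $\alpha$, $\kappa$ and $\phi$. Let $\mathfrak d:[0,\infty)\to(0,\infty)$ be any continuous function tending to zero, for instance $e^{-t^2}$. Let $\mathcal G_{\mathfrak d}$ be the Banach space of continuous $g(t,x)$ with finite norm $\sup_t\|g(t)\|/\mathfrak d(t)$.

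\begin{definition}
A \emph{travelling jam} of speed $c\in\R$ is an equilibrium for $g=0$ such that $r_0\ne\bar r$ and $m_t$ is the rotation of $m_0$ by $ct$.
\end{definition}

\begin{theorem}\label{main}
Let $\alpha,\kappa>0$ and $\phi\in C^1(\T;\R)$. Then $\cN\ge0$, and each bounded interval contains finitely many critical sensitivities. If $\cN\ge1$, there is $\eta>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $g=0$. The set of $m_0$ with $\|m_0-\bar m\|\le\eta$, from which some equilibrium satisfies $\sup_t\|r_t-\bar r\|\le\eta$, is closed and nowhere dense in $(\mathcal P(Y),\|\cdot\|)$.
\item[(b)] For every $m_0\in\mathcal P(Y)$ and every $\mathfrak d$, there is a dense $G_\delta$ set of $g\in\mathcal G_{\mathfrak d}$ for which every equilibrium from $m_0$ satisfies
\[
\limsup_{t\to\infty}\|r_t-\bar r\|\ge\eta .
\]
\item[(c)] If $\kappa$ is not critical, there is a travelling jam.
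\end{enumerate}
Conversely, suppose that $\cN=0$, that $\kappa$ is not critical, and that \eqref{W} holds.
\begin{enumerate}
\item[(d)] If $\|g(t)\|\to0$ and $d_0=\|m_0-\bar m\|+\|g\|$ is small enough, some equilibrium from $m_0$ satisfies $\sup_t\|m_t-\bar m\|\le Cd_0$ and $\|m_t-\bar m\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Outline of proof.} Step 0 determines the sign of the winding numbers and relates them to a Fredholm index. It also bounds the linearization error and sets up the dimension count. Steps 1 to 4 prove (a) to (d).

\medskip\noindent\textbf{Step 0. Preliminary Results.}

\begin{lemma}\label{sign}
Each $N_k$ is at least the number of zeros of $D_k$ in $0<\Re z<\alpha/2$. If $\Re\lambda_k\neq0$ and $D_k(z_k)<0$ at $z_k=\alpha\lambda_k/(2\Re\lambda_k)$, then $N_k\ge1$. Each bounded interval contains finitely many critical sensitivities.
\end{lemma}

\begin{proof}
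We may assume $\lambda_k\ne0$. On the line $\Re z=\alpha/2$, the quotient $\lambda_k/z$ is real only at $z_k$, and nowhere if $\Re\lambda_k=0$. By \eqref{real}, on this line $D_k$ can meet $(-\infty,0]$ only at $z_k$. If it does not, $N_k(\alpha/2)=0$.

Suppose $D_k(z_k)<0$. For $z$ near $z_k$ on the line, $1-D_k(z)$ is a positive multiple of $z_k/z$. So $\Im D_k(z)$ has the sign of $\Im(z-z_k)$. The single crossing of the negative axis is clockwise, and $N_k(\alpha/2)=1$.

By the argument principle, $N_k(\nu)-N_k(\nu')$ counts the zeros in $\nu<\Re z<\nu'$. This proves the first two claims unless $D_k(z_k)=0$. In that case take $\nu'<\alpha/2$ to the right of all zeros in the open strip. A small decrease of $\kappa$ leaves $N_k(\nu')$ unchanged and makes $D_k(z_k)>0$. Hence $N_k(\nu')\ge0$, and the first claim follows again.

Suppose a bounded interval contains infinitely many critical values. Then for some $k$ with $\phi_k\neq0$, the equation $k\phi_kS_k(i\omega)/\omega=1/\kappa$ holds at infinitely many $\omega$ in a bounded set. By analyticity, $\phi_kS_k$ is real on the imaginary axis. Also $S_k$ is real on $\Re z=\alpha/2$ and bounded between the two lines. Repeated Schwarz reflection extends it to a bounded entire function. Since $S_k(0)=0$ by \eqref{D}, we get $S_k\equiv0$, a contradiction.
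\end{proof}

For $0\le\nu\le\alpha/2$, let $X_\nu$ be the space of real continuous fields on $[0,\infty)\times\T$ with $e^{-\nu t}\|F(t)\|\to0$. Its norm is $\|F\|_\nu=\sup_te^{-\nu t}\|F(t)\|$. Put $L=I-\cK$.

\begin{lemma}\label{fredholm}
Suppose no $D_k$ vanishes on $\Re z=\nu$. Then $L$ is Fredholm on $X_\nu$, with index $-2\sum_{k\ge1}N_k(\nu)$. There is a finite-dimensional space $E_0$ of measures with mass zero and bounded densities such that $LX_\nu+\cO E_0=X_\nu$.
\end{lemma}

\begin{proof}
The operator $\cK$ is linear in $\phi$, with norm $O(\|\phi\|)$. On fields whose modes $|k|\le n$ vanish, it is unchanged if we subtract from $\phi$ a trigonometric polynomial of degree $n$. So $L$ is invertible on these fields when $n$ is large. It is the identity on mode $0$. It remains to treat the modes $1\le k\le n$.

By \eqref{mix}, \eqref{cont} and Arzel\`a--Ascoli, $\cO$ is compact from measures of mass zero into $X_\nu$. If $\mu$ is the entire linear response to a field $F$ on $\R\times\T$, then
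\begin{equation}\label{split}
K_k*F_k=(\cK F+\cO\mu_0)_k\qquad\text{for }t\ge0 .
\end{equation}
Apply this to $F\in X_\nu$ extended by zero. It shows that on mode $k$, the operator $L$ is a compact perturbation of $f\mapsto f-\int_0^\infty K_k(\cdot-t)f(t)\,dt$.

Krein's theorem \cite{Krein} concerns such an operator on $C_0([0,\infty);\mathbb C)$, with an integrable kernel $K$. If the symbol $1-\int e^{-i\omega t}K\,dt$ has no real zero, the operator is Fredholm, and its index is minus the clockwise winding number of the symbol. For $K=e^{-\nu t}K_k$ this gives complex index $-N_k(\nu)$, hence real index $-2N_k(\nu)$.

Let $f\in X_\nu$ have only the modes $1\le|k|\le n$. Extend it continuously so that it vanishes for $t\le-1$. By Wiener's lemma, $F_k-K_k*F_k=f_k$ has a solution with $e^{-\nu t}F_k\in C_0(\R)$. By \eqref{split}, $f=LF-\cO\mu_0$. Approximate $\mu_0$ weakly by a bounded sequence of measures with mass zero and bounded densities. By compactness, their images under $\cO$ converge in norm. Since $X_\nu/LX_\nu$ has finite dimension, finitely many such measures suffice.
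\end{proof}

\begin{lemma}\label{remainder}
Let $m^1,m^2$ be responses to bounded continuous fields $F^1,F^2$. Let $\mu$ be the linear response to $F^1-F^2$ from $m_0^1-m_0^2$. Put
\[
d=\|F^1-F^2\|_\nu+\|m_0^1-m_0^2\|,\qquad \Delta_t=m_t^1-m_t^2-\mu_t .
\]
Then $\|m^1_t-m^2_t\|+\|\mu_t\|\le Cde^{\nu t}$. Suppose also that $\|F^i(t)\|\le\delta$ and $\|m^i_t-\bar m\|\le\delta$ for $t\ge n$ and $i=1,2$. Then
\[
\|\Delta_t\|\le\mathfrak o(\delta)\,de^{\nu t}+Ce^{-\theta(t-n)}\|\Delta_n\|\qquad(t\ge n),
\]
where $\mathfrak o(\delta)\to0$ as $\delta\to0$, independently of $n$ and of the data.
\end{lemma}

\begin{proof}
The first bound, and $\|(p^1-p^2)(t)\|\le Cde^{\nu t}$, follow from \eqref{E1}, \eqref{E2} and \eqref{lin}. Let $t\ge n$. Then $\|p^i(t)-\bar p\|\le C\delta$, so $\|b^{12}(t)-\bar b\|\le C\delta$. By \eqref{diff} and \eqref{change},
\[
V^1-V^2=\bar R\big[(F^1-F^2)v+(b^{12}-\bar b)(p^1-p^2)\big].
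\]
Thus $\|(p^1-p^2-q)(t)\|\le C\delta de^{\nu t}$.

Put $b^i=h'(p^i)$. By \eqref{duh} and \eqref{lin},
\[
\langle\Delta_t,f\rangle=\langle\Delta_n,\bar P_{t-n}f\rangle+\int_n^t\langle\mathfrak e_\tau,\partial_v\bar P_{t-\tau}f\rangle\,d\tau,
\]
where
\[
\mathfrak e=(b^1-b^2+aq)\,\bar m+(b^1-b^2)(m^1-\bar m)+(b^2-\bar b)(m^1-m^2).
\]
The last two terms have norm at most $C\delta de^{\nu\tau}$. For the first, $b^1-b^2=-a(p^1-p^2)$ except where $\bar p$ is within $C\delta$ of a kink. The $\bar m$-measure of that set tends to zero with $\delta$. Now apply \eqref{mix}.
\end{proof}

\begin{lemma}\label{dimension}
Let $L$ be a Fredholm operator of index $-j<0$ on a real Banach space $X$. Let $\mathcal B$ be a bounded operator from a normed space $\mathcal M$ to $X$. Suppose $LX+\mathcal BE_0=X$ for a finite-dimensional $E_0\subset\mathcal M$. Then there is $\delta_0>0$ with the following property. Let $E$ be finite-dimensional with $E_0\subset E\subset\mathcal M$, and let any two points of $Z\subset X\times E$ satisfy
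\[
\|L(F-F')-\mathcal B(e-e')\|\le\delta_0\big(\|F-F'\|+\|e-e'\|\big).
\]
Then $Z$ has Hausdorff dimension at most $\dim E-j$.
\end{lemma}

\begin{proof}
The map $\Lambda(F,e)=LF-\mathcal Be$ from $X\times E$ to $X$ is onto, and its kernel has dimension $\dim E-j$. It has a bounded right inverse $\Lambda^\dagger$ with values in $X\times E_0$, chosen independently of $E$. If $\delta_0\|\Lambda^\dagger\|\le1/2$, the projection $I-\Lambda^\dagger\Lambda$ onto the kernel is bi-Lipschitz on $Z$.
\end{proof}

Lemma \ref{sign} proves the first assertions of the theorem. In Steps 1 and 2, fix $\nu>0$ so small that no $D_k$ has a zero with $0<\Re z\le\nu$. Then $L$ has index $-2\cN\le-2$ on $X_\nu$, and $X_\nu$ contains all bounded continuous fields.

\medskip\noindent\textbf{Step 1. Formation of Jams.}

Call the set in (a) $\mathcal S$. It is closed, by compactness of equilibria. By \eqref{E1} and \eqref{E2}, an equilibrium as in (a) satisfies $\|F(t)\|+\|m_t-\bar m\|\le C\eta$ for all $t$.

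Take $E_0$ from Lemma \ref{fredholm} and fix $m'\in\mathcal P(Y)$. Consider two such equilibria from $m'+e^1$ and $m'+e^2$, with $e^i\in E_0$. Lemma \ref{remainder} with $n=0$ gives
\[
\|L(F^1-F^2)-\cO(e^1-e^2)\|_\nu=\|\cC\Delta\|_\nu\le C\mathfrak o(C\eta)\,d .
\]
For small $\eta$, Lemma \ref{dimension} applies with $\mathcal B=\cO$. So $\{e\in E_0:m'+e\in\mathcal S\}$ has dimension at most $\dim E_0-2$, and it has empty interior in $E_0$.

Every $m_0$ is a limit of the measures $m'=(1-\tau)m_0+\tau\bar m$ as $\tau\downarrow0$. For these, $m'+e$ is a probability measure whenever $e\in E_0$ is small. Hence $\mathcal S$ has empty interior.

\medskip\noindent\textbf{Step 2. Persistence of Jams.}

Compactly supported fields are dense in $X_\nu$. So a finite-dimensional space $E_0$ of them complements $LX_\nu$. Let $\delta_0$ be given by Lemma \ref{dimension} for this $E_0$, with $\mathcal M=X_\nu$ and $\mathcal B=I$.

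Fix $m_0$. If $m$ is the response to $F$ from $m_0$, put $\cR(F)=\cC m-\cK F$. The equilibrium condition becomes
\begin{equation}\label{eq}
g=LF-\cR(F).
\end{equation}
We have $\cR(F^1)-\cR(F^2)=\cC\Delta$. So $\cR$ is Lipschitz for $\|\cdot\|_\nu$, by Lemma \ref{remainder}.

Let $\mathcal A_n$ be the set of $g\in\mathcal G_{\mathfrak d}$ having an equilibrium from $m_0$ with
\[
\|g(t)\|\le\eta\quad\text{and}\quad\|r_t-\bar r\|\le\eta\qquad\text{for all }t\ge n .
\]
It is closed, by compactness of equilibria. Any $g$ outside $\bigcup_n\mathcal A_n$ satisfies the conclusion of (b). By Baire's theorem, it suffices to show that each $\mathcal A_n$ has empty interior.

By \eqref{E1} and \eqref{E2}, there is $n'$ such that all these equilibria satisfy $\|F(t)\|+\|m_t-\bar m\|\le C\eta$ for $t\ge n'$. Here $C$ does not depend on $n$ or $m_0$. For two of them, with $d=\|F^1-F^2\|_\nu$, Lemma \ref{remainder} gives
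\[
\|\cC\Delta_t\|\le C\big(\mathfrak o(C\eta)+e^{-\theta(t-n')}\big)de^{\nu t}\qquad(t\ge n').
\]
Choose $\eta$ so that $C\mathfrak o(C\eta)\le\delta_0/4$. This choice is independent of $n$, $m_0$ and $\mathfrak d$. There is then a time $T$ after which $\|\cC\Delta_t\|\le\frac12\delta_0de^{\nu t}$.

On $[0,T+1]\times\T$, the functions $\cC\Delta/d$ are uniformly Lipschitz, by \eqref{cont}. Define a finite-rank operator $\Pi$ as follows: interpolate piecewise linearly on a fine grid, then multiply by a cutoff which decreases from $1$ to $0$ on $[T,T+1]$. For a fine enough grid,
\begin{equation}\label{small}
\big\|(I-\Pi)\big(\cR(F^1)-\cR(F^2)\big)\big\|_\nu\le\delta_0\|F^1-F^2\|_\nu .
\end{equation}

Let $E=E_0+\operatorname{Ran}\Pi\subset\mathcal G_{\mathfrak d}$, and fix $g_0\in\mathcal G_{\mathfrak d}$. For each $g\in\mathcal A_n\cap(g_0+E)$ and each corresponding field $F$, put $e=g-g_0+\Pi\cR(F)\in E$. By \eqref{eq},
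\[
LF-e=g_0+(I-\Pi)\cR(F).
\]
By \eqref{small} and Lemma \ref{dimension}, the pairs $(F,e)$ form a set of dimension at most $\dim E-2$. By \eqref{eq}, $g$ is a Lipschitz function of $F$. So $\mathcal A_n\cap(g_0+E)$ has dimension at most $\dim E-2$, and $g_0$ is not an interior point of $\mathcal A_n$.

\medskip\noindent\textbf{Step 3. Travelling Jams.}

Let $G\in C(\T;\R)$ have mean zero and let $c\in\R$. Let $m$ be the entire response to $G(x-ct)$. By uniqueness, $m_t$ is the rotation of $m_0$ by $ct$. Put $\cT(G,c)=\cC m_0$. This map is continuous and commutes with rotations. Any solution $G\ne0$ of $G=\cT(G,c)$ gives a travelling jam.

By \eqref{E1} and \eqref{E2}, $\|m_0-\bar m\|\le C\min(1,\|G\|)$. Applying \eqref{cont} to $m-\bar m$ gives $|c|\,\|\partial_x\cT\|\le\kappa s\|\phi'\|\,\|m_0-\bar m\|$. Since $\cT$ has mean zero,
\begin{equation}\label{T1}
\|\cT(G,c)\|_{C^1}\le C\kappa\,\frac{\min(1,\|G\|)}{1+|c|},
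\end{equation}
with $C$ independent of $\alpha$ and $\kappa$.

Next apply Lemma \ref{remainder} with $\nu=0$, $F^2=0$ and $m^2=\bar m$, and send the initial time to $-\infty$. This gives, uniformly in $c$,
\begin{equation}\label{T2}
\big(G-\cT(G,c)\big)_k=D_k(-ikc)\,G_k+o(\|G\|)\qquad\text{as }\|G\|\to0 .
\end{equation}

Suppose there is no travelling jam. We claim that $\|G-\cT(G,c)\|\ge\delta\|G\|$ for some $\delta>0$ and all $(G,c)$. Otherwise there is a sequence along which the ratio tends to zero. By \eqref{T1}, along a subsequence $c$, $\|G\|$ and $G/\|G\|$ all converge. If $\|G\|$ has a positive limit, we obtain a travelling jam. If not, \eqref{T2} shows that some $D_k(-ikc)$ vanishes, so $\kappa$ is critical. This proves the claim.

Let $\Pi_n$ be the $n$-th Fourier partial sum. By \eqref{T1}, $\|(I-\Pi_n)\cT(G,c)\|\le Cn^{-1/2}\|G\|$. Fix $n$ so large that this is at most $\delta\|G\|/2$ and that $N_k=0$ for $k>n$. Identify real trigonometric polynomials of mean zero and degree at most $n$ with $(G_1,\dots,G_n)\in\mathbb C^n$. Then
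\[
f(G;c,\tau)=G-\tau^{-1}\Pi_n\cT(\tau G,c)
\]
does not vanish for $G\ne0$, $c\in\R$ and $\tau>0$.

By \eqref{T1} and \eqref{T2}, $f$ extends continuously to $(c,\tau)\in Q=[-\infty,\infty]\times[0,\infty]$. It equals $(D_k(-ikc)G_k)_k$ on the side $\tau=0$, and $G$ on the other three sides. Identify $Q$ with the closed unit disc, with coordinate $\zeta$. On $\partial Q$ we then have $f=(d_k(\zeta)G_k)_k$ with $d_k\ne0$. We choose the orientation so that each $d_k$ has winding number $N_k$.

Substitute $G_k=y_k^k$, where $y$ is in the unit sphere of $\mathbb C^n$. By rotation invariance, multiplying $y$ by $e^{i\varphi}$ multiplies $f_k$ by $e^{ik\varphi}$. So $f$ is a nowhere vanishing section of the bundle $\bigoplus_{k=1}^n\mathcal H^{\otimes k}$ over $\mathbb{CP}^{n-1}\times Q$, where $\mathcal H$ is the hyperplane bundle. Base and fibre both have real dimension $2n$.

Choose distinct interior points $\zeta_1,\dots,\zeta_n$ of $Q$. On the boundary, $f$ is homotopic through nowhere vanishing sections to
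\[
\tilde f=\big((\zeta-\zeta_k)^{N_k}y_k^k\big)_{k=1}^n .
\]
This section is defined on the whole base, because $N_k\ge0$. By the Poincar\'e--Hopf theorem for oriented bundles, in its relative form, the indices of its zeros sum to zero. But it has exactly one zero for each $k$ with $N_k\ge1$, at $\zeta=\zeta_k$ and $y_j=0$ for $j\ne k$. The index there is $N_k\,n!/k>0$. This contradicts $\cN\ge1$.

\medskip\noindent\textbf{Step 4. Dissipation at Index Zero.}

Now $L$ has index zero on $X_0$. We show that it is injective. Let $LF=0$ and suppose $f=F_k\not\equiv0$; necessarily $k\ne0$. Write $q[f]$ for the first expression in \eqref{modes}, and set
\[
(f_1,f_2)=\int_0^\infty e^{-\alpha t}f_1f_2^*\,dt,\qquad
\mathcal Q(f_1,f_2)=\int_0^\infty e^{-\alpha t}\!\int_0^sa\,q[f_1]\,q[f_2]^*\bar\rho\,dv\,dt .
\]
By \eqref{modes}, $f(0)=0$ and $f'(t)=\lambda_k\int_0^t\int a\,q[f](\tau)\,\xi_k(t-\tau)^*\bar\rho\,dv\,d\tau$. So $f'$ is bounded and continuous. By Fubini's theorem, $(f',f_2)=\lambda_k\mathcal Q(f,f_2)$ for every bounded $f_2$.

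Normalize $(f,f)=1$ and put $z=(f',f)$. Integration by parts gives $\Re z=\alpha/2$. Since $a\ge0$, it follows that $\mathcal Q(f,f)>0$. Since $q[f']=\partial_tq[f]$, a second integration by parts gives $\Re\mathcal Q(f,f')\le\frac\alpha2\mathcal Q(f,f)$. Hence
\[
\frac\alpha2\,\frac{(f',f')}{|z|^2}=\Re\frac{(f',f')}{(f',f)}=\Re\frac{\mathcal Q(f,f')}{\mathcal Q(f,f)}\le\frac\alpha2 .
\]
This forces equality in the Cauchy--Schwarz inequality, so $f'=zf$. With $f(0)=0$ we get $f\equiv0$, a contradiction.

Thus $L$ is invertible on $X_0$. By \eqref{E1} and \eqref{E2}, $\cR$ maps $X_0$ to itself and $\|\cR(0)\|_0\le Cd_0$. By Lemma \ref{remainder}, its Lipschitz constant on a small ball is small when $d_0$ is small. The contraction principle solves \eqref{eq} with $F\in X_0$ and $\|F\|_0\le Cd_0$. Now \eqref{E1} and \eqref{E2} give (d).
\end{proof}

\section{Results for Specific Kernels}

\subsection{Model Parameters}
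Recall that $\sigma>0$ under \eqref{W}.

\begin{theorem}\label{kernels}
We have $\cN\ge1$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\sigma\ne0$, some $\phi_k$ with $k\ge1$ is real and nonzero, and $\kappa\ge\kappa_0(\alpha,\phi)$. Here $D_k$ has a zero with real part $\frac\alpha3(1+O(\kappa^{-1/12}))$. Under \eqref{W}, $\kappa_0$ can be taken independent of $\alpha\in(0,1]$.
\item[(ii)] \eqref{W} holds, $\Im\phi_k<0$ for some $k\ge1$, and
\[
\kappa>\frac{\alpha}{2k|\Im\phi_k|\,S_k(z_k)} .
\]
Here $z_k$ is as in Lemma \ref{sign}; it does not depend on $\kappa$, and $S_k(z_k)>0$.
\item[(iii)] $\sigma\neq0$, $\kappa\ge\kappa_0(\alpha)$, and $\phi\ge0$ has mean $1$ and support in $[-\ell,\ell]$, with $\ell\le\ell_0(\alpha,\kappa)$.
\item[(iv)] $(1-\gamma^2)\,ik\phi_k\notin(-\infty,0]$ for some $k\ge1$, and $C_\phi\,\alpha\le\kappa\le\alpha^3/C_\phi$, for a large constant $C_\phi$ independent of $\alpha$ and $\kappa$.
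\end{enumerate}
\end{theorem}

Case (i) contains every nonconstant even kernel, and (ii) contains $\phi=\sin$. Cases (iii) and (iv) allow kernels which see only the road ahead. In fact, if $\gamma\neq1$, then (iv) covers every nonzero $\phi\ge0$ with $\phi(\pi)=0$. The even part of such a kernel is nonconstant, so some $ik\phi_k$ is not real.

\begin{proof}
\textbf{Step 0. High frequencies.} Fix $k\ne0$. We claim that, uniformly in $\alpha$,
\begin{equation}\label{asym}
\|y\,\Xi_k(y)-1\|_{L^2(\bar\rho)}\le C_k|y|^{-1/4}\qquad\text{for }|\arg y|\le3\pi/4,\ |y|\ge C_k .
\end{equation}
In $L^2(\bar\rho)$, the operator $A_k$ is a nonpositive self-adjoint operator plus $ikv$. So its resolvent is holomorphic in this region. Put $f=y(y-A_k)^{-1}v-v$, so that $f'=y\Xi_k-1$. Testing the resolvent equation against $f$ gives
\[
y\|f\|_2^2+\epsilon\|f'\|_2^2-ik\int v|f|^2\bar\rho=-\epsilon\int (f')^*\bar\rho+ik\int v^2f^*\bar\rho .
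\]
Let $M=|y|\,\|f\|_2^2+\|f'\|_2^2$. The left side has modulus at least $M/C$. The functions $\bar\rho$, $1/\bar\rho$ and $\bar\rho'$ are bounded uniformly in $\alpha$. After integration by parts, the right side is therefore at most $C_k\|f\|_\infty\le C_k|y|^{-1/4}M^{1/2}$. This proves \eqref{asym}.

Put $\Sigma(z)=z(\alpha-z)S_k(z)$. When $z$ and $\alpha-z$ both lie in the region of \eqref{asym},
\begin{equation}\label{Sig}
\Sigma(z)=\sigma+O\big(|z|^{-1/4}+|\alpha-z|^{-1/4}\big),
\end{equation}
and $D_k(z)=0$ is equivalent to
\begin{equation}\label{cubic}
z^2(\alpha-z)=\lambda_k\Sigma(z).
\end{equation}

\textbf{Step 1. Cases (i) and (iii).} In (i), $\lambda_k=i\lambda$ with $\lambda$ real and $|\lambda|$ large. By \eqref{real}, $\Sigma$ is real on $\Re z=\alpha/2$. The intermediate value theorem gives a real $\omega$ with
\[
\omega^3=\lambda\,\Sigma(\alpha/2+i\omega),\qquad \tfrac12\le\omega/(\lambda\sigma)^{1/3}\le2 .
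\]
Let $z=\alpha/3+i\omega+\alpha\zeta$ with $|\zeta|\le1$. Apply Cauchy's estimate to \eqref{Sig} on the disc of radius $|\omega|/4$ about $\alpha/2+i\omega$. This gives
\[
\lambda_k\Sigma(z)=i\omega^3\big(1+O(\alpha|\omega|^{-5/4})\big).
\]
With $y=z-\alpha/3$, we also have
\[
z^2(\alpha-z)=-y^3+\frac{\alpha^2y}{3}+\frac{2\alpha^3}{27}=i\omega^3+3\alpha\omega^2\zeta+O(\alpha^2|\omega|).
\]
The two sides of \eqref{cubic} thus differ by $3\alpha\omega^2\big(\zeta+O(|\omega|^{-1/4})\big)$. Rouch\'e's theorem gives a zero with $\zeta=O(\kappa^{-1/12})$, and Lemma \ref{sign} gives $\cN\ge1$. Under \eqref{W} we have $\sigma\ge1/C$, so all bounds are uniform for $\alpha\le1$.

In (iii), $|\phi_1-1|\le\ell$. For $\phi_1=1$, we have just found a zero of $D_1$ in $0<\Re z<\alpha/2$. By Rouch\'e's theorem it persists for small $\ell$.

\textbf{Step 2. Case (ii).} Here $\Re\lambda_k=k\kappa|\Im\phi_k|$ and $D_k(z_k)=1-\frac2\alpha\Re\lambda_k\,S_k(z_k)$. By Lemma \ref{sign}, it suffices to prove $S_k(z_k)>0$. If this fails, \eqref{real} shows that $(z_k^*-A_k)^{-1}v$ equals a constant $f_0$ on $[0,v_0]$. Then $(z_k^*-ikv)f_0=v$ on that interval, which is impossible since $z_k\ne0$.

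\textbf{Step 3. Case (iv).} The hypothesis forces $\alpha\ge C_\phi$, so $\sigma=1-\gamma^2$. The number $ik\phi_k\sigma$ has a square root $\zeta_0$ with positive real part. Put $z=\sqrt{\kappa/\alpha}\,\zeta$, with $|\zeta-\zeta_0|\le\frac12\Re\zeta_0$. As $C_\phi\to\infty$, we have $|z|\to\infty$ and $z/\alpha\to0$ uniformly. In particular $0<\Re z<\alpha/2$. Equation \eqref{cubic} becomes $\zeta^2=\zeta_0^2+o(1)$. Rouch\'e's theorem and Lemma \ref{sign} finish the proof.
\end{proof}

\subsection{Direction of the Waves}
Vehicles never move backward. Observed jams do \cite{Sugiyama}, and the game reproduces this.

\begin{theorem}\label{upstream}
Assume \eqref{W}, and let $\phi$ be even with $\phi_k\ge0$ for all $k\geq1$. There is $C$, independent of $\alpha$ and $\kappa$, such that if $\kappa\ge1$ and $\alpha\kappa^2\le1/C$, every travelling jam has speed
\[
-C\kappa\le c\le-\frac1{C\kappa}.
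\]
\end{theorem}

If $\phi$ is nonconstant and $\alpha$ is small, Theorems \ref{main} and \ref{kernels}(i) provide such jams for all but finitely many $\kappa$ in $[\max(1,\kappa_0),(C\alpha)^{-1/2}]$.

\begin{proof}
All constants here are independent of $\alpha$ and $\kappa$. A travelling jam is the entire response to $G(x-ct)$, where $G=\cC m_0$. We have $G\neq0$, since otherwise $m=\bar m$. By \eqref{T1}, $|c|\le C_1\kappa$.

Let $\Psi$ be the primitive of $G$ with mean zero, and put
\[
U=V-\bar V+\Psi(x-ct),\qquad f=(\alpha\Psi+cG)(x-ct).
\]
The chain rule along paths gives $\Psi(x-ct)=R^0[f-vG(x-ct)]$. Hence
\[
U=R^0\big[h(p)-h(\bar p)+f\big],\qquad\partial_vU=p-\bar p .
\]
As in \eqref{diff}, $U=R^bf$ for some $|b|\le B$. By \eqref{mix} and \eqref{E2},
\begin{equation}\label{fbound}
\osc U(0)+\|m_0-\bar m\|\le C\|f\|\le C(\alpha+|c|)\|G\| .
\end{equation}
Since $\|G\|\le C\kappa\|m_0-\bar m\|$, we get $\alpha+|c|\ge1/(C_1\kappa)$, after enlarging $C_1$.

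Apply \eqref{change} with the drifts $h'(p)$ and $\bar b$. Concavity of $h$ gives $R^{h'(p)}f\le U\le\bar Rf$. The quantity $\langle m_t,f(t)\rangle$ is constant, and $\langle\bar m,f(t)\rangle=0$. Therefore, by \eqref{fbound},
\[
\langle m_0,f(0)\rangle\le\alpha\langle m_0-\bar m,U(0)\rangle\le C\alpha(\alpha+|c|)^2\|G\|^2 .
\]
Put $\mathcal E=\langle m_0,G\rangle=\kappa\sum_{k\ne0}\phi_k|\langle m_0,e^{-ikx}\rangle|^2$. Cauchy--Schwarz gives $\|G\|^2\le C\kappa\mathcal E$. Since $\phi$ is even, $\langle m_0,\Psi\rangle=0$, so $\langle m_0,f(0)\rangle=c\,\mathcal E$. Enlarging $C_1$ once more,
\[
c\le C_1\alpha\kappa(\alpha+|c|)^2 .
\]
For small $\alpha\kappa^2$ we have $\alpha\le1/(2C_1\kappa)\le|c|$. If $c>0$, the last display gives $1\le4C_1^2\alpha\kappa^2$, which is false.
\end{proof}

\subsection{Discussion of Results}
Equation \eqref{cubic} shows the mechanism. The factor $z^2$ comes from inertia, and the factor $\alpha-z$ from discounted foresight. For an even kernel, together they give a growth rate close to $\alpha/3$. The stable model of \cite{HDDC} has neither inertia nor discounting.

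The results have limits. A jam here means a nonuniform density; the constant $\eta$ is not explicit, and we do not claim that vehicles come to a stop. Part (b) of Theorem \ref{main} requires the perturbation $g$. We have not evaluated $\cN$ at the parameters simulated in \cite{TB2}, where $\gamma=10$ and \eqref{W} fails.

\section{Conclusion}
Perfect foresight and exact optimization do not ensure that the game of \cite{TB2} dissipates congestion. When the jam index is positive, generic small perturbations grow in every equilibrium, and generic decaying changes of the reward prevent convergence altogether. At non-critical sensitivities there are also travelling jams. For a weak disturbance and a non-critical sensitivity, the index decides whether all small perturbations can be dissipated while remaining small.

Three questions remain open:
\begin{enumerate}
\item Does Theorem \ref{main}(b) hold for $g=0$ and generic $m_0$?
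\item Are the travelling jams stable, and how large are they?
\item How does the ADP scheme of \cite{TB2} behave when $\cN\ge1$?
\end{enumerate}

\end{document}
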